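# When Routers Thaw: Batch-Size Phase Transitions in Infinitely Wide Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Standard Parameterisation, the router logits of a Mixture-of-Experts (MoE) grow with the width $n$. At a fixed batch size this freezes the router. We show that freezing is only the first of $2L+1$ regimes, where $L$ is the number of MoE layers. We derive the joint limit in width and batch size $B$ for deep nonlinear networks with softmax or Top-$K$ routing ($K\ge2$), trained on cross-entropy by SGD or Adam. The limit changes at each of the scales $B\asymp n^{r/2}$, $r=1,\dots,L$. Below the first scale, the routers receive no gradient. At each scale, a new term enters the gradient as an explicit Poisson sum, and above that scale the term becomes deterministic. Beyond the last scale, ordinary backpropagation computes the exact gradient of the hard Top-1 risk, including the effect of moving the routing boundaries. The theorem requires these boundaries to be in general position. We prove that this holds for almost every sequence of logit offsets, however small. It also holds without offsets in a family of linear-expert networks, where all the regimes are provably distinct.

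## 1. Introduction

An MoE learns both its experts and the rule that assigns inputs to them. The assignment is essentially discrete, yet it is trained by differentiating softmax weights (Shazeer et al., 2017). What this procedure optimises in a large network is not well understood.

Dhir, Cevher and Vankadara (2026) studied the question at infinite width. Under the Standard Parameterisation (SP), they found that one step of feature learning makes the router logits diverge, after which the router gradient vanishes. Their analysis holds the batch size fixed, whereas large models are trained with batches much larger than their width. Do routers still freeze in that setting, and if not, what do they learn?

We answer both questions. A saturated router is sensitive on a fraction $n^{-1/2}$ of the inputs, and each such input carries a gradient $n^{1/2}$ times the usual size. In a deep MoE the effect compounds. While one gate switches between two experts, it can drive a later router through a tie, which can drive another. A *cascade* through $r$ routers has probability of order $n^{-r/2}$ and a gradient of order $n^{r/2}$. Cascades of every length therefore contribute to the mean gradient at the same order, and the batch size decides which of them training sees.

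| Batch size | Limiting router gradient after the first step |
|---|---|
| $B\ll n^{1/2}$ | zero |
| $B\asymp n^{r/2}$, $1\le r\le L$ | mean of shorter cascades, plus a Poisson sum of cascades of length $r$ |
| $n^{r/2}\ll B\ll n^{(r+1)/2}$, $1\le r<L$ | mean of cascades of length at most $r$ |
| $B\gg n^{L/2}$ | exact gradient of the hard-routing risk |

The contributions are as follows.

- We derive the infinite-width training limit of deep MoEs under SP in all of these regimes (Theorem 5).
- We identify the last regime with gradient training of a hard Top-1 MoE (Corollary 6).
- We prove that all $L$ transitions occur, so the batch size $n^{L/2}$ is sharp at every depth (Theorem 7).

## 2. Setup

Examples $(x,y)\in\mathbb R^d\times[q]$ have a density $\mu(x,y)$ that is continuous and compactly supported in $x$. Let $X$ be the support of the inputs and $\mathbb S$ the probability simplex in $\mathbb R^m$.

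**Definition 1 (Deep MoE)** *A deep MoE is a finite computation graph with nodes in $\mathbb R^n$. The first node is $Ex$. Each later node is formed from earlier ones as*

- *a product $Wh$, with a new trainable $n\times n$ matrix $W$;*
- *a sum $h+h'$;*
- *a coordinatewise map $\phi(h)$, with $\phi$ smooth and all its derivatives of positive order bounded; or*
- *one of $L$ mixtures $\sum_{k=1}^m g^\ell_kh^{\ell,k}$, numbered in order of computation.*

*The gates are $g^\ell=\mathrm G(R^\ell h^\ell+\sqrt n\,\beta^\ell)$, where the node $h^\ell$ precedes mixture $\ell$. Here $\mathrm G$ is the softmax over the $K$ largest entries, with $2\le K\le m$ and ties broken by index. The output logits are $R^{L+1}h^{L+1}+\sqrt n\,\beta^{L+1}\in\mathbb R^q$.*

This includes residual networks with shared experts and deep GELU, SiLU or tanh experts. Soft routing is the case $K=m$. Backpropagation holds the selected set fixed. When $K<m$, we assume that at initialisation $|h^\ell|^2/n$ has a positive limit for every $x\ne0$ and all gates in $\mathbb S$.

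The *offsets* $\beta_t$ are prescribed for each step $t$, with $\beta_0=0$. They may be zero. Their only purpose is to put the routing boundaries in general position.

**Training.** The entries of $E$ are initialised as $\mathcal N(0,1)$ and all other weights as $\mathcal N(0,1/n)$, independently. Each step uses the cross-entropy loss on $B=B_n\to\infty$ fresh examples. The global learning rate is $\eta_tn^{-1/2}$ for SGD, the scale at which SP learns hidden features (Haas et al., 2025). For Adam it is $\eta_t/n$, with stability constant $\epsilon$ for $R^\ell$ and $\epsilon n^{-1/2}$ elsewhere, matching the size of the gradients. The graph and the number of steps $T$ are fixed.

**Width as temperature.** Put $\tau=n^{-1/2}$. We treat the gates as additional inputs and write $p=(x,g^1,\dots,g^L)$. Let $P$ be a closed box containing $X\times\mathbb S^L$ in its interior. The *normalised logits* are the functions
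$$z^\ell(p)=\tau R^\ell h^\ell(p),\qquad p\in P,\quad 1\le\ell\le L+1 .$$
They are *layered*, meaning that $z^\ell$ depends only on $x,g^1,\dots,g^{\ell-1}$. We write $z^n_t$ for them at width $n$ and step $t$.

For any layered $z$, the forward pass $p_\tau(x)=(x,g)$ is defined successively by $g^\ell=\mathrm G(z^\ell(x,g)/\tau)$. The cross-entropy equals $\tau^{-1}\mathcal L_\tau$, where
$$\mathcal L_\tau(z;x,y)=\tau\log\sum_je^{z_j^{L+1}/\tau}-z_y^{L+1}\qquad\text{at }p_\tau(x).$$

**Error signals.** A *signal* is a finite $\mathbb R^{Lm+q}$-valued measure $\chi$ on $P$. We write $\langle\chi,f\rangle=\int f\cdot d\chi$, and $\|\chi\|$ for the total variation. Let $a^\ell$ be the backpropagated derivative of $\mathcal L_\tau$ with respect to the value of $z^\ell$. The signals of one example and of one batch are
$$S_\tau(z;x,y)=(a^1,\dots,a^{L+1})\,\delta_{p_\tau(x)},\qquad \chi^n_t=\frac1B\sum_{i=1}^BS_\tau(z^n_t+\beta_t;x_i,y_i).$$
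Convergence in law of signals will mean convergence in law of $\langle\chi,f\rangle$ for all continuous $f$, together with tightness of $\|\chi\|$.

Let $\theta$ collect $E$, the matrices $W$, and the rows $\rho$ of the matrices $\sqrt nR^\ell$. Both optimisers update each block of $\theta$ entrywise by
$$\theta_{t+1}=\theta_t-\eta_t\lambda\,Q_t(\Gamma_0,\dots,\Gamma_t),\qquad \Gamma_s=n\nabla_\theta\langle\chi^n_s,z_\theta\rangle\big|_{\theta=\theta_s},\tag{1}$$
with $\lambda_W=1/n$. For SGD, $Q_t=\Gamma_t$ and $(\lambda_E,\lambda_\rho)=(1/n,1)$. For Adam, $Q_t=\hat m/\sqrt{\hat v+\epsilon^2}$ and $(\lambda_E,\lambda_\rho)=(1/n,\tau)$.

We use only that $Q_t$ is smooth and Lipschitz, and that $\lambda_E,\lambda_\rho$ converge. The limit theorem thus also covers layerwise learning rates under which every layer learns.

## 3. Routing Cascades

### 3.1. Backpropagation is a sum over cascades

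An *edge* $e=(\ell,j,k)$ is a pair of experts $j<k$ in layer $\ell$. Put
$$\Delta_ef=f^\ell_j-f^\ell_k,\qquad \partial_e=\partial/\partial g^\ell_j-\partial/\partial g^\ell_k .$$
The Jacobian of $\mathrm G$ is $\sum_{j<k}g_jg_k(\mathbf e_j-\mathbf e_k)(\mathbf e_j-\mathbf e_k)^\top$. Hence $a^{L+1}=\operatorname{softmax}(z^{L+1}/\tau)-\mathbf e_y$, and for $\ell\le L$,
$$a^\ell=\tau^{-1}\sum_{j<k}g^\ell_jg^\ell_k(\mathbf e_j-\mathbf e_k)\sum_{\ell'>\ell}\partial_{(\ell,j,k)}z^{\ell'}\cdot a^{\ell'}.$$

A *cascade* $c=(e_1,\dots,e_r)$ is a sequence of edges $e_i=(\ell_i,j_i,k_i)$ in strictly increasing layers. Its length is $|c|=r$. Define
$$\omega_c=\prod_{i=1}^rg^{\ell_i}_{j_i}g^{\ell_i}_{k_i},\qquad D_cf=(\Delta_{e_1}f)\Big(\prod_{i<r}\partial_{e_i}\Delta_{e_{i+1}}z\Big)\big(\partial_{e_r}z^{L+1}\cdot a^{L+1}\big).$$
For the empty cascade, set $\omega_\emptyset=1$ and $D_\emptyset f=f^{L+1}\cdot a^{L+1}$. Unrolling the recursion gives the exact identity
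$$\langle S_\tau,f\rangle=\sum_c\tau^{-|c|}\,\omega_c\,D_cf\qquad\text{at }(p_\tau(x),y).\tag{2}$$

### 3.2. Each cascade has a limiting boundary measure

For $p\in X\times\mathbb S^L$, let $F_\ell(p)=\operatorname{supp}g^\ell$ and let $A_\ell(p)=\operatorname{argmax}z^\ell(p)$, viewed as a set. As $\tau\to0$, forward passes approach the compact set
$$M=\{p\in X\times\mathbb S^L:\ F_\ell(p)\subseteq A_\ell(p)\text{ for all }\ell\le L\}.$$

**Definition 2 (General position)** *A layered $z\in C^1(P)$ is regular if the following holds at every $p\in M$. Choose $o_\ell\in A_\ell(p)$ for each $\ell\le L+1$. Then the functions $z^\ell_j-z^\ell_{o_\ell}$, for $\ell\le L+1$ and $j\in A_\ell(p)\setminus\{o_\ell\}$, have linearly independent differentials at $p$. The differentials are taken in $x$ and along the faces of $\mathbb S$ given by the supports $F_\ell(p)$.*

Say that $F=(F_1,\dots,F_L)$ *lies over* $c$ if $F_{\ell_i}=\{j_i,k_i\}$ for every $i$ and all other $F_\ell$ are singletons. Let $M_F$ be the set where $F_\ell(p)=A_\ell(p)=F_\ell$ for all $\ell\le L$. For regular $z$, define a measure on pairs $(p,y)$ by
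$$\Lambda_c=\sum_{F\text{ over }c}\mathbf 1_{M_F}\,\mu(x,y)\,\delta(\Delta_{e_1}z,\dots,\Delta_{e_r}z)\;dx\,dg^{\ell_1}_{j_1}\cdots dg^{\ell_r}_{j_r}.\tag{3}$$
Here $\delta(H)$ is surface measure on $\{H=0\}$ divided by $\det(DH\,DH^\top)^{1/2}$. In particular, $\Lambda_\emptyset$ is the law of an example together with its hard Top-1 route.

**Proposition 3 (Cascade law)** *Let $z$ be regular, let layered $z_n\to z$ in $C^1(P)$, and let $\tau=\tau_n\to0$. Then each $\Lambda_c$ is finite, and the forward pass of $z_n$ satisfies*
$$\tau^{-|c|}\,\mathbb E\big[(\omega_c\varphi)(p_\tau(x),y)\big]\longrightarrow\int\varphi\,d\Lambda_c$$
*for every continuous $\varphi$. Moreover, $z^{L+1}$ has a unique largest entry $\Lambda_c$-almost everywhere.*

The proof is in Appendix C. The main difficulty is that gates near the boundary of a face, and ties between three or more experts, also carry diverging weights in (2). We show that their total contribution vanishes.

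## 4. The Phase Diagram

### 4.1. The joint limit in width and batch size

Assume that the limits
$$\kappa_r=\lim_{n\to\infty}B\,n^{-r/2}\in[0,\infty],\qquad 0\le r\le L,$$
exist. Then $\kappa_0=\infty$, and at most one $\kappa_r$ lies in $(0,\infty)$. In limiting formulas, $D_c$ is evaluated with $a^{L+1}=\mathbf e_{\operatorname{argmax}z^{L+1}}-\mathbf e_y$.

**Definition 4 (Limiting signal)** *For regular $z$, let $\chi_\kappa(z)=\sum_{r=0}^L\chi^{[r]}$, where*
$$\langle\chi^{[r]},f\rangle=\begin{cases}0,&\kappa_r=0,\\[2pt] \kappa_r^{-1}\sum_{|c|=r}\sum_{(p,y)\in\mathcal P_c}(\omega_cD_cf)(p,y),&0<\kappa_r<\infty,\\[2pt] \sum_{|c|=r}\int D_cf\,d\Lambda_c,&\kappa_r=\infty.\end{cases}$$
*The $\mathcal P_c$ are independent Poisson processes with intensities $\kappa_r\Lambda_c/\omega_c$.*

The Poisson sums converge absolutely because $\Lambda_c$ is finite.

Appendix B constructs the Gaussian field $\hat z$ of initial logits. It also constructs deterministic maps $Z_t$, which give the logits of the infinitely wide network when (1) is driven by prescribed signals. Neither object depends on $\kappa$. The limiting dynamics are
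$$\chi_0=\mathbb E_{x,y}S_1(\hat z;x,y),\qquad z_t=Z_t(\chi_0,\dots,\chi_{t-1}),\qquad \chi_t\sim\chi_\kappa(z_t+\beta_t)\quad(t\ge1),\tag{4}$$
with fresh Poisson processes at each step. Call the offsets *admissible* if $z_t+\beta_t$ is almost surely regular for $1\le t<T$.

**Theorem 5 (Infinite-width limit at every batch scale)** *Fix a deep MoE, a data distribution, an optimiser, learning rates and $\kappa$ as above.*

1. *Lebesgue-almost every $(\beta_1,\dots,\beta_{T-1})$ is admissible.*
2. *For all admissible offsets,*
$$(\sqrt n\,z^n_0,\,z^n_1,\dots,z^n_T)\ \Rightarrow\ (\hat z,\,z_1,\dots,z_T)\qquad\text{in }C^1(P),$$
*jointly with $(\chi^n_t)_{t<T}\Rightarrow(\chi_t)_{t<T}$.*

The proof is in Appendix D. The map $\chi_\kappa$ does not depend on $K$, so Top-2 and soft routing follow the same rule after the first step.

The two extreme regimes have simple descriptions. Define the *hard-routing risk*
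$$\mathcal R(z)=\mathbb E\big[\max_jz^{L+1}_j-z^{L+1}_y\big],$$
where every layer sends its input to its single best-scoring expert.

**Corollary 6 (Frozen and exact regimes)** *Let the offsets be admissible and let $1\le t<T$.*

1. *If $B\ll n^{1/2}$, the router components of $\chi^n_t$ tend to zero in total variation, in probability. Under SGD, $|R^\ell_{t+1}-R^\ell_t|_F\to0$ in probability for every $\ell\le L$.*
2. *If $B\gg n^{L/2}$, then for every layered $f\in C^1(P)$,*
$$\langle\chi_t,f\rangle=\frac{d}{d\varepsilon}\mathcal R(z_t+\beta_t+\varepsilon f)\Big|_{\varepsilon=0}.$$

In the second case the optimiser is driven by the true gradient of $\mathcal R$. Backpropagation through a hard gate would miss the routing part of this gradient entirely. In a wide softmax MoE, that part is supplied by the rare inputs on which the gates are unsaturated.

### 4.2. Every transition occurs

Consider $L$ stacked linear blocks of the kind studied by Dhir et al. (2026):
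$$h^1=Ex,\qquad h^{\ell+1}=\sum_kg^\ell_kW^{\ell,k}h^\ell,\qquad m=q=2 .\tag{5}$$
Assume $d\ge2$ and $X\subset\{x_1>0\}$. Write $\zeta^\ell=g^\ell_1-g^\ell_2$ and $v^\ell=z^\ell_1-z^\ell_2$. Then $v$ lies in the finite-dimensional space $\mathcal V$ of layered functions that are linear in $x$ and affine in each $\zeta^\ell$.

For an illustration, take a point $x^\circ$ of positive density and a nonzero vector $w\perp x^\circ$. Define $v_\circ\in\mathcal V$ by
$$v_\circ^1=w\cdot x,\qquad v_\circ^{\ell+1}=x_1\zeta^\ell\quad(1\le\ell<L),\qquad v_\circ^{L+1}=x_1\Big(L+1+\sum_\ell\zeta^\ell\Big).\tag{6}$$
Switching the first router switches all the others. By (3), each length $r=1,\dots,L$ contributes the same measure $2x_1\mu(x,2)\,\delta(w\cdot x)\,dx$ to the gradient in $v^1$. For $n^{r/2}\ll B\ll n^{(r+1)/2}$, the first router therefore receives exactly $r/L$ of its true gradient.

The next theorem shows that such differences arise in actual training from random initialisation. A *teacher* $v_*\in\mathcal V$ generates labels by running the forward pass at $\tau=1$ and sampling from the output softmax.

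**Theorem 7 (Sharpness, without offsets)** *Train (5) by SGD with $\beta\equiv0$. For almost every teacher, the following hold.*

1. *For each $\kappa$ and almost every positive learning-rate schedule, the zero offsets are admissible for every $T$.*
2. *For any two distinct limits $\kappa\ne\kappa'$ and almost every positive schedule, the corresponding laws of $(\hat z,z_2)$ are different.*

The proof is in Appendix E.

## 5. Discussion

Under SP, width acts as an inverse routing temperature, and the batch size determines how much of the routing gradient survives. Batches of order $\sqrt n$ end the freeze. Recovering the whole gradient can require batches larger than $n^{L/2}$. Between two thresholds the limiting gradient has no batch noise but can still be biased, so agreement between independent batches does not show that the population gradient has been reached.

These results also qualify the view of large router logits as a failure. With enough examples, saturation is how a differentiable gate comes to optimise the discrete assignment. Under SGD, the routing gradient moves both the router weights and the features they read. Under Adam with a global learning rate, $\lambda_\rho\to0$, so it acts through the features alone.

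The analysis assumes a fixed number of steps, continuous inputs and smooth activations. It does not cover attention, normalisation layers or auxiliary losses. We have not proved that zero offsets are admissible for general nonlinear networks.

## Appendix Roadmap

- **Appendix A** compares the results with earlier work.
- **Appendix B** takes the width limit uniformly over prescribed signals.
- **Appendix C** proves the cascade law and finds the limit of one batch.
- **Appendix D** combines these to prove Theorem 5 and Corollary 6.
- **Appendix E** proves that the regimes are distinct.

## Appendix A. Full Related Work

Dhir et al. (2026) identified router saturation under SP for one MoE block at fixed batch size. They also used added router noise to obtain a well-defined limit, which motivates our offsets. Their noise is of order one in the raw logits, whereas an offset is an arbitrarily small multiple of the logit scale $\sqrt n$.

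Haas et al. (2025) showed that dense networks under SP and cross-entropy learn features while their output logits diverge. We work in that learning-rate regime. Jiang et al. (2026) and Vankadara et al. (2026) use dynamical mean-field theory to study MoE parameterisations that keep the logits bounded. Our width limit rests on the Tensor Programs of Yang and Hu (2021) and Yang and Littwin (2023).

Several aspects of low-temperature gates are known for models of fixed size. Lee et al. (2018) express the gradient of a discontinuous objective through boundary integrals. Wagner et al. (2024) prove that gradients of sigmoid-smoothed programs converge to the unsmoothed gradient, and bound the variance in terms of the nesting of conditionals. Theirs is the closest precedent for Corollary 6(2). Shekhovtsov (2021) shows that a single cold Gumbel-softmax gate produces rare, large gradients. Rastegar (2026) uses coarea estimates to compare the soft and hard population risks of one MoE layer.

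The new results here are the exact law of cascades of each length, the Poisson and intermediate regimes, the sharp thresholds $n^{r/2}$, and the resulting training limit for wide deep networks.

## Appendix B. Wide Networks Driven by Prescribed Signals

For $a\in\mathbb R^n$, write $|a|_k=(n^{-1}\sum_\alpha|a_\alpha|^k)^{1/k}$.

**Master Theorem (Yang and Littwin, 2023).** Consider a fixed finite program that starts from independent standard Gaussian vectors and matrices with independent $\mathcal N(0,1/n)$ entries. It may multiply a vector by one of these matrices or its transpose. It may also form $b_\alpha=n^{-1}\sum_{\alpha'}\psi(\mathbf a_\alpha;\mathbf a_{\alpha'})$, where $\mathbf a$ is a tuple of earlier vectors and $\psi$ is pseudo-Lipschitz. This includes coordinatewise maps.

Then the coordinate average of any pseudo-Lipschitz function of the vectors converges almost surely to its expectation under limit variables $Z$. These satisfy
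$$Z^b=\mathbb E'\psi(Z^{\mathbf a};Z'^{\mathbf a}),\qquad Z^{Wa}=\hat Z^{Wa}+\sum_uZ^u\,\mathbb E\frac{\partial Z^a}{\partial\hat Z^{W^\top u}}.\tag{7}$$
The prime denotes an independent copy, and the sum is over earlier products $W^\top u$. The variable $\hat Z^{Wa}$ is centred Gaussian with variance $\mathbb E(Z^a)^2$. The same rule holds with $W$ and $W^\top$ exchanged.

Our programs grow with the batch size, so this theorem does not apply directly. Let $\mathcal M_R$ be the set of signals with $\|\chi\|\le R$. It is compact and metrisable in the weak topology. Write $z^n_t[\boldsymbol\chi]$ for the result of running (1) with prescribed signals $\boldsymbol\chi=(\chi_0,\dots,\chi_{t-1})$.

**Lemma 8 (Uniform width limit)** *There are deterministic maps $Z_t$ such that, for every $R$,*
$$\sup_{\boldsymbol\chi\in\mathcal M_R^t}\big\|z^n_t[\boldsymbol\chi]-Z_t(\boldsymbol\chi)\big\|_{C^1(P)}\to0\quad\text{in probability.}$$
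*The map $Z_t:\mathcal M_R^t\to C^1(P)$ is continuous. Each $Z_t(\boldsymbol\chi)$ is layered and is smooth in the interior of $P$.*

**Proof** Call the following functions $P\to\mathbb R^n$ *fields*: the nodes, their first derivatives in $p$, the backward vectors $b_i=n\,\partial z_i/\partial(\text{node})$, the columns of $E$, and the vectors $\rho$. Here $i$ ranges over the $Lm+q$ logits. Every field at every step is built from the initial vectors by these operations:

- (a) linear combinations whose coefficients are constants, coordinates of $p$, or the multipliers $\lambda_E,\lambda_\rho$;
- (b) the coordinatewise maps $\phi(a)$, $\phi'(a)b$ and $Q_s(a_0,\dots,a_s)$;
- (c) multiplication by an initial matrix or its transpose;
- (d) integration against a component of a signal;
- (e) multiplication by $n^{-1}Q_s(\Gamma_0,\dots,\Gamma_s)$ or its transpose, where $\Gamma_u=\sum_i\int b_{u,i}h_u^\top\,d\chi_{u,i}$.

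The number of operations depends only on the graph and on $t$.

*Step 1: moments do not depend on the number of atoms.* Suppose the signals have finite support, and give the multipliers their limiting values. Evaluating the fields at finitely many points is then a finite program. Put
$$N_k(Z)=\|Z\|_{L^k}+\sum_j\|\partial_jZ\|_{L^k},$$
where $j$ ranges over all the variables $\hat Z$. We claim that $N_k(Z^{a(p)})\le C_k$ for every field, uniformly in $p$ and in finitely supported $\boldsymbol\chi\in\mathcal M_R^t$.

We use induction on the operations. For (a) and (d), apply the triangle inequality. For (b), apply the chain rule and Hölder's inequality. This works for any fixed smooth map with polynomially bounded gradient. For (c), formula (7) gives
$$N_k(Z^{Wa})\le C_k\|Z^a\|_{L^2}+1+N_1(Z^a)\max_uN_k(Z^u),$$
where each $u$ is a value of an earlier field. For (e) applied to a field $a$, the Lipschitz bound on $Q_s$ and the first formula in (7) give the bound
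$$C\|Z^a\|_{L^2}\Big(1+R\,\sup N_k(Z^{b})\,\sup\|Z^{h}\|_{L^2}\Big).$$
For the transpose, exchange $b$ and $h$. This proves the claim.

*Step 2: discretisation.* With probability tending to one, the initial matrices have operator norm at most $3$ and the initial vectors satisfy $|\cdot|_2\le2$. On this event, every field has $|a(p)|_2\le C$, uniformly over $P$ and $\mathcal M_R^t$. For (e), bound the operator norm by the Frobenius norm and use $n^{-1}|bh^\top|_F=|b|_2|h|_2$.

Fix $\varepsilon\in(0,1)$. Let $\pi$ be a measurable map of $P$ into a finite subset, with $|\pi p-p|\le\varepsilon$. Push each signal forward by $\pi$, and round its masses towards zero on a fixed grid with total error at most $\varepsilon$. This produces finitely many reference programs, which we run with the limiting multipliers. Denote their fields by $\tilde a$.

By Step 1 and the Master Theorem, with probability tending to one, all of them satisfy $|\tilde a(\pi p)|_4\le C$. The constant does not depend on $\varepsilon$. We claim that for large $n$, on these events,
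$$\sup_{\boldsymbol\chi,p}|a(p)-\tilde a(\pi p)|_2\le C\varepsilon^\alpha,\tag{8}$$
with $C$ and $\alpha>0$ independent of $\varepsilon$.

Operations (a), (c), (d), (e) and the Lipschitz maps in (b) multiply existing errors by at most a constant and add $O(\varepsilon)$. For (e), use the Frobenius bound again. For the remaining operation, $\phi'$ is bounded and Lipschitz, so
$$|\phi'(a)b-\phi'(\tilde a)\tilde b|_2\le C|b-\tilde b|_2+C|a-\tilde a|_2^{1/2}\,|\tilde b|_4 .$$
Induction gives (8).

*Step 3: convergence.* The entries of $z^n_t$ and $\nabla z^n_t$ are normalised inner products of fields. By (8), they lie uniformly within $C\varepsilon^\alpha+o_{\mathbb P}(1)$ of the deterministic limits of the reference programs. Those limits are therefore uniformly Cauchy as $\varepsilon\to0$, which yields $Z_t$ and the stated convergence. At finite $n$, the map $\boldsymbol\chi\mapsto z^n_t[\boldsymbol\chi]$ is continuous with layered values. Both properties pass to a uniform limit.

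*Step 4: smoothness.* Take finitely supported signals. Steps 2 and 3 apply equally with the limiting multipliers, so $Z_t(\boldsymbol\chi)(p)$ is the limit given by the Master Theorem.

Difference quotients in $p$ commute with (c) and (e), and obey the Leibniz rule in (a). The difference quotient of $\phi(a)$ between $p$ and $p'$ is that of $a$, multiplied by
$$\int_0^1\phi'\big(sa(p)+(1-s)a(p')\big)\,ds .$$
This is a smooth function of $(a(p),a(p'))$ with bounded derivatives, and its form does not depend on the increment. Iterating, difference quotients of the nodes of any fixed order are built by a fixed number of the operations treated in Step 1.

Hence the difference quotients of $Z_t(\boldsymbol\chi)$ of each order are bounded, uniformly in the increments and the signals. Finitely supported signals are dense in $\mathcal M_R$, so the bounds hold for all signals. All distributional derivatives are thus bounded, and $Z_t(\boldsymbol\chi)$ is smooth. ■

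**Lemma 9 (Initial logits)** *We have $\sqrt n\,z^n_0\Rightarrow\hat z$ in $C^1(P)$. The components of $\hat z$ are independent centred Gaussian fields. Those of layer $\ell$ have covariance $\lim_n n^{-1}h^\ell(p)\cdot h^\ell(p')$.*

**Proof** Since the gates are inputs, the nodes do not depend on any $R^\ell$. Given the other weights, the components of $\sqrt n\,z^n_0$ are therefore independent Gaussian fields. Their covariances converge by the Master Theorem, which gives convergence of the finite-dimensional distributions.

Each $W$ is independent of its input $h$. Conditionally on $h$, the entries of $W\partial^\gamma h(p)$ are $\mathcal N(0,|\partial^\gamma h(p)|_2^2)$. By induction over the graph, every moment of every entry of $\partial^\gamma h(p)$ is bounded uniformly in $n$ and $p$. Thus $\mathbb E\|\sqrt n\,z^n_0\|^2_{H^s(P)}\le C_s$ for all integers $s$. For large $s$, the embedding $H^s(P)\subset C^1(P)$ is compact, which gives tightness. ■

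## Appendix C. Boundary Layers

### C.1. Proof of Proposition 3

Fix $c$ and put $r=|c|$. Let $\nu_n$ be the law of $(p_\tau(x),y)$, weighted by $\tau^{-r}\omega_c$. We must show that $\nu_n\to\Lambda_c$ weakly.

Along a forward pass, $g^\ell_j\le\exp(-(\max z^\ell_n-z^\ell_{n,j})/\tau)$. Therefore
$$\sum_jg^\ell_j\,(\max z^\ell_n-z^\ell_{n,j})\le m\tau .$$
The set $M$ is the common zero set of these expressions for $z$. By compactness, $\nu_n$ is eventually supported in any given neighbourhood of $M$, so it suffices to work locally.

**Step 1: local coordinates.** Fix $p_0=(x_0,g_0)\in M$, with supports $F_\ell$ and tie sets $A_\ell$. Choose $o_\ell\in F_\ell$, and for layers $\ell\le L$ put
$$I=\{(\ell,j):j\in F_\ell\setminus\{o_\ell\}\},\qquad J=\{(\ell,j):j\in A_\ell\setminus F_\ell\}.$$
Fix sets $V_\ell$ with $F_\ell\subseteq V_\ell\subseteq A_\ell$. The *$V$-pass* is the forward pass that uses the softmax over $V_\ell$ in layer $\ell$.

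For $s\in\mathbb R^I$ and $u\in\mathbb R^J$, define gates $\gamma(s,u)$ by normalising the following weights in each layer: $1$ for $o_\ell$, $e^{s_{\ell j}}$ for $j\in F_\ell\setminus\{o_\ell\}$, $e^{u_{\ell j}/\tau}$ for $j\in V_\ell\setminus F_\ell$, and $0$ otherwise. Set
$$H_n(x,s,u)=\Big((z^\ell_{n,j}-z^\ell_{n,o_\ell})(x,\gamma(s,u))\Big)_{(\ell,j)\in I\cup J}-(\tau s,u).$$
Since $z_n$ is layered, the map $(s,u)\mapsto H_n$ is a triangular diffeomorphism for each $x$, with absolute Jacobian $\tau^{|I|}$. Its unique zero $(s(x),u(x))$ describes the $V$-pass.

Let $s_0$ be the vector of log-ratios of $g_0$. Let $H(x,s)$ be the same vector of logit differences for $z$, with gates supported on $F$ and nothing subtracted. By regularity, $DH(x_0,s_0)$ is onto. We can therefore choose a subset $\xi$ of the coordinates $(x,s)$ so that $(\xi,H)$ has invertible derivative there.

Choose a small open ball $\mathfrak B$ around $(x_0,s_0)$ and a small $c_1>0$. Restrict $u$ by
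$$e^{u_{\ell j}/\tau}<c_1\qquad\text{for }j\in V_\ell\setminus F_\ell.\tag{9}$$
For large $n$, the derivative of $(\xi,H_n(\cdot,\cdot,u))$ on $\mathfrak B$ is then uniformly close to a fixed invertible matrix. These maps are thus injective, with Jacobians bounded away from zero. Changing variables gives
$$\int_{\mathfrak B}\delta(H_n(x,s,u))\,dx\,ds\le C,\tag{10}$$
uniformly in $n$ and $u$. If $J=\emptyset$, then $H_n\to H$ in $C^1$, and the same change of variables shows that $\int\psi\,\delta(H_n)\to\int\psi\,\delta(H)$ for $\psi\in C_c(\mathfrak B)$.

On the open region given by $\mathfrak B$ and (9), we have the identity of measures
$$\int\psi(x,s(x),u(x))\,dx=\tau^{|I|}\int du\int\psi\,\delta(H_n)\,dx\,ds.\tag{11}$$
To check it, take $\psi$ continuous with compact support and replace $\delta$ by a mollifier. Integrating first in $(s,u)$ gives the left side in the limit. Integrating first in $(x,s)$ gives the right side.

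**Step 2: comparison with the true pass.** Choose $c_0>0$ and a neighbourhood $U$ of $p_0$ in $\mathbb R^d\times\mathbb S^L$ on which the following hold for large $n$:

- the logits of $z$ and $z_n$ outside $A_\ell$ are at least $c_0$ below all those in $A_\ell$;
- $g^\ell_j>c_0$ for $j\in F_\ell$, and $g^\ell_j/g^\ell_{o_\ell}<c_1/2$ for $j\notin F_\ell$;
- $x$ and the log-ratios indexed by $I$ lie in the concentric ball of half the radius of $\mathfrak B$.

Suppose $p_\tau(x)\in U$. Let $V_\ell$ be the set of selected experts in $A_\ell$, which contains $F_\ell$. Deleting the other selected experts changes a gate by $O(e^{-c_0/\tau})$. Each subsequent layer amplifies errors by at most $C/\tau$. Hence the true pass and the $V$-pass differ by $O(\tau^{-L}e^{-c_0/\tau})$. This is negligible against every power of $\tau$. In particular, the $V$-pass lies in the region where (11) holds.

There is a converse when $J=\emptyset$ and all $|F_\ell|\le2$. If the $F$-pass lies in $U$, the true pass is equally close to it. Indeed, by induction on $\ell$, the experts in $F_\ell$ lead by at least $c_0/2$, and they are all selected because $K\ge2$.

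**Step 3: mass bounds.** For a $V$-pass and $\tau\le1$,
$$\tau^{-r}\omega_c\le\tau^{-|I|}\prod_{(\ell,j)\in J}\Big(1+\mathbf 1_{\{j\in V_\ell\}}\,\tau^{-1}e^{u_{\ell j}/\tau}\Big).\tag{12}$$
To see this, recall that the edges of $c$ lie in distinct layers. An edge inside $F_\ell$ contributes at most $\tau^{-1}$, and its layer has an index in $I$. An edge with an endpoint $j\in V_\ell\setminus F_\ell$ contributes at most $\tau^{-1}e^{u_{\ell j}/\tau}$. Any other edge contributes zero.

The variables $u_{\ell j}(x)$ are logit differences, so they are bounded. Under (9), each factor in the product (12) therefore has bounded integral. Combining (10)–(12) and summing over the finitely many $V$ gives $\nu_n(U)\le C$.

Next consider the open set
$$N_\varepsilon=\{p:\ g^\ell_j<\varepsilon\text{ and }z^\ell_j(p)>\max z^\ell(p)-\varepsilon\text{ for some }\ell\le L\text{ and }j\}.$$
For $\varepsilon<c_0$, the index witnessing $p_\tau(x)\in U\cap N_\varepsilon$ belongs to $J$. Since $g^\ell_{o_\ell}>c_0$, the logit of $o_\ell$ is within $O(\tau)$ of the maximum. For large $n$ we thus have $|u_{\ell j}|\le2\varepsilon$, and also $e^{u_{\ell j}/\tau}\le2\varepsilon/c_0$ if $j\in V_\ell$. The corresponding factor in (12) now has integral $O(\varepsilon)$.

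Cover $M$ by finitely many sets $U$. The total masses of $\nu_n$ are then bounded, and $\limsup_n\nu_n(N_\varepsilon)\le C\varepsilon$. Every subsequential weak limit $\nu$ is therefore carried by the points of $M$ at which $F_\ell=A_\ell$ for all $\ell\le L$.

**Step 4: identification.** Let $p_0$ be such a point, so $J=\emptyset$ and $V=F$. All nearby points of $M$ have the same supports. There are three cases.

- If some edge of $c$ is not inside its $F_\ell$, then $\omega_c$ is exponentially small on passes in $U$, and $\nu_n(U)\to0$.
- If all edges are inside $F$ but $|I|>r$, then (10) and (11) give $\nu_n(U)=O(\tau^{|I|-r})\to0$.
- Otherwise $F$ lies over $c$, and $|I|=r$.

In the last case, take a Lipschitz $\varphi$ with compact support in $U$. Step 2 and (11) give
$$\int\varphi\,d\nu_n=\sum_y\int\varphi\,\mu\,\omega_c\,\delta(H_n)\,dx\,ds+o(1)\longrightarrow\sum_y\int\varphi\,\mu\,\omega_c\,\delta(H)\,dx\,ds .$$
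The derivative of the logistic function shows that $\omega_c\,ds=dg^{\ell_1}_{j_1}\cdots dg^{\ell_r}_{j_r}$. The limit is thus $\int\varphi\,d\Lambda_c$. Hence $\nu=\Lambda_c$, and this measure is finite.

Finally, by regularity, an equality between two leading output logits is an equation independent of those defining $M_F$. Output ties therefore lie locally in finitely many submanifolds of positive codimension, which are $\Lambda_c$-null. ■

### C.2. The signal of one batch

**Lemma 10** *Let layered $z_n\to z$ in $C^1(P)$, with $z$ regular. Then $B^{-1}\sum_iS_\tau(z_n;x_i,y_i)\Rightarrow\chi_\kappa(z)$, and its expected total variation is bounded. If $\kappa_r=0$, the terms of length $r$ tend to zero in total variation, in probability.*

**Proof** We have $|D_cf|\le C\|f\|_\infty$, and Proposition 3 gives $\mathbb E\,\omega_c\le C\tau^{|c|}$. By (2), the expected total variation is bounded.

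Fix a continuous $f$. The functions $D_cf$ built from $(z_n,\tau)$ are uniformly bounded. They converge locally uniformly to their limiting form on the open set where the output has a unique maximiser, and that set has full $\Lambda_c$-measure. By the extended continuous mapping theorem (Billingsley, 1968, Theorem 5.5), we may use them, and continuous functions of them, as test functions in Proposition 3.

Put $Y=\sum_{|c|=r}\omega_cD_cf$ and $k_n=B\tau^r$. The terms of length $r$ contribute $k_n^{-1}\sum_{i\le B}Y_i$, with independent copies $Y_i$.

*Case $\kappa_r=\infty$.* The mean tends to $\sum_{|c|=r}\int D_cf\,d\Lambda_c$. Since $\mathbb EY^2\le C\tau^r$, the variance is at most $C/k_n\to0$.

*Case $\kappa_r=0$.* The probability that some example has $\omega_c>\varepsilon$ is at most $Ck_n/\varepsilon\to0$. The other examples contribute an expected total variation whose limit superior is at most $C\Lambda_c(\omega_c\le\varepsilon)$. This tends to zero with $\varepsilon$.

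*Case $0<\kappa_r<\infty$.* The characteristic function is $(1+\mathbb E[e^{iY/k_n}-1])^B$. We have
$$B\,\mathbb E[e^{iY/k_n}-1]=\sum_{|c|=r}\tau^{-r}\,\mathbb E\Big[\omega_cD_cf\;\frac{e^{iY/k_n}-1}{Y/k_n}\Big],$$
where the fraction extends to a bounded continuous function. Under $\Lambda_c$, every other cascade of length $r$ has zero weight almost everywhere. The right side therefore tends to
$$\sum_{|c|=r}\int\big(e^{i\omega_cD_cf/\kappa_r}-1\big)\,\frac{\kappa_r\,d\Lambda_c}{\omega_c}.$$
This is the characteristic exponent of the Poisson sum in Definition 4. Scaling $f$ gives the whole characteristic function.

At most one length has a random limit, so the sum over $r$ converges as claimed. ■

## Appendix D. Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5(1)** Let $z$ be layered and smooth in the interior of $P$. Fix supports $F_\ell$ and tie sets $A_\ell$. The logit differences in Definition 2 form a smooth map of $x$ and the coordinates along the faces. By Sard's theorem, its critical values have measure zero.

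Adding $\beta$ translates this map by a surjective linear function of $\beta$. There are finitely many choices of $F$ and $A$, so $z+\beta$ is regular for almost every $\beta$.

By Lemma 8, $z_t$ is smooth. Its law depends only on the offsets before step $t$. Fubini's theorem and induction on $t$ finish the proof. ■

**Proof of Theorem 5(2)** Put $\hat z_n=\sqrt n\,z^n_0$, so that $\hat z_n\Rightarrow\hat z$ by Lemma 9. Rescaling gives $S_\tau(z^n_0;\cdot)=S_1(\hat z_n;\cdot)$.

Suppose $K<m$ and fix $x\ne0$. Given the earlier components of $\hat z$, the logits reached in layer $\ell$ are independent nondegenerate Gaussians. By Fubini's theorem, almost surely the forward pass of $\hat z$ has no router ties for almost every $x$. For $K=m$, no such condition is needed.

In either case, along any sequence $\hat z_n\to\hat z$ in $C^1$, the signals $S_1(\hat z_n;x,y)$ are bounded and converge weakly for almost every $x$. Their batch average, tested against $f$, has variance $O(1/B)$. By Skorokhod's representation theorem, $(\hat z_n,\chi^n_0)\Rightarrow(\hat z,\chi_0)$.

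Now suppose that joint convergence holds up to $\chi^n_{t-1}$, with tight total variations. Lemma 8 is uniform over signals, so it applies to the actual signals even though they depend on the weights. It gives
$$\big\|z^n_t-Z_t(\chi^n_0,\dots,\chi^n_{t-1})\big\|_{C^1}\to0\quad\text{in probability.}$$
Since $Z_t$ is continuous on each $\mathcal M_R^t$, we obtain $z^n_t\Rightarrow z_t$ jointly with the past.

For $t<T$, use Skorokhod's theorem to make this convergence almost sure. The next batch is independent of the past, so the conditional law of $\chi^n_t$ depends only on $z^n_t+\beta_t$. By admissibility, the limit $z_t+\beta_t$ is almost surely regular.

By Lemma 10, the conditional laws converge almost surely to that of $\chi_\kappa(z_t+\beta_t)$, and the conditional expected total variations are almost surely bounded in $n$. Bounded convergence gives joint convergence up to $\chi^n_t$, and Markov's inequality gives tightness. This completes the induction. ■

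**Proof of Corollary 6** For part 1, only nonempty cascades contribute to the router components, and $\kappa_r=0$ for all $r\ge1$. Apply the last statement of Lemma 10, conditionally as above. Under SGD, the Frobenius norm of the update of $R^\ell$ is at most $C\sup_p|h^\ell(p)|_2$ times the total variation of that router's signal. The supremum is bounded in probability by Step 2 of Lemma 8.

For part 2, we first note that regularity is open in $C^1$. Suppose $z'\to z$, and that points $p'$ in the sets $M$ of $z'$ tend to $p$. Then $p\in M$, and eventually $F_\ell(p)\subseteq F_\ell(p')$ and $A_\ell(p')\subseteq A_\ell(p)$. At $p'$ there are thus no more equations and no fewer directions than at $p$, so independence persists.

Since $\chi_\kappa$ does not depend on $K$, we may take $K=m$. Put $\mathcal R_\tau=\mathbb E\mathcal L_\tau$, so that $D\mathcal R_\tau(z')f=\mathbb E\langle S_\tau(z'),f\rangle$. For regular $z'$, the hard pass meets a tie only on a null set of inputs. Hence $\mathcal R_\tau(z')\to\mathcal R(z')$ by bounded convergence.

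Let $z=z_t+\beta_t$. The convergence of means in Lemma 10 holds along every sequence $(z',\tau)\to(z,0)$. Given $\sigma>0$, we therefore have
$$|D\mathcal R_\tau(z+sf)f-\langle\chi_t,f\rangle|\le\sigma$$
for all sufficiently small $|s|$ and $\tau$. Integrate in $s$ from $0$ to $\varepsilon$, and let $\tau\to0$. For small $|\varepsilon|$ this gives
$$|\mathcal R(z+\varepsilon f)-\mathcal R(z)-\varepsilon\langle\chi_t,f\rangle|\le\sigma|\varepsilon| .\qquad■$$

## Appendix E. Proof of Theorem 7

Let $v_t$ and $\hat v$ be the logit differences of $z_t$ and $\hat z$. In each layer, a training signal is a scalar measure times $\mathbf e_1-\mathbf e_2$. It therefore acts in (1) only through a linear functional $\psi_t\in\mathcal V^*$.

**Step 1: the response is polynomial.** At finite width, the logit differences at step $t$ are polynomial in $(\eta_s\psi_s)_{s<t}$, with degree bounded independently of $n$. Every functional on $\mathcal V$ is represented by a signal, so these polynomials converge pointwise by Lemma 8. Their coefficients thus converge, and
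$$v_t=\Pi_t(\eta_0\psi_0,\dots,\eta_{t-1}\psi_{t-1})$$
for deterministic polynomials with $\Pi_t(0)=0$ and $\Pi_{t+1}(\cdot,0)=\Pi_t$.

Use the basis $x_ig^1_{k_1}\cdots g^{\ell-1}_{k_{\ell-1}}$ for $v^\ell$. The corresponding coefficient is
$$n^{-1}(\rho^\ell_1-\rho^\ell_2)\cdot W^{\ell-1,k_{\ell-1}}\cdots W^{1,k_1}E\mathbf e_i .$$
At initialisation, the vectors $W\cdots WE\mathbf e_i$ are asymptotically orthonormal for $|\cdot|_2$. This follows layer by layer: in the limit, one Gaussian matrix preserves inner products, and independent matrices give orthogonal images.

Consequently $\hat v$ is a nondegenerate Gaussian on $\mathcal V$. Moreover, the derivative of $\Pi_t$ at $0$ in any one argument is $-\Theta$, where $\Theta$ is the limiting Gram matrix of the coefficient gradients, weighted as in (1). The vectors $\rho$ alone contribute $2\,\mathrm{Id}$ to it, so $\Theta$ is invertible.

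**Step 2: the first step reaches every direction.** Let $O_v(x)$ be the output logit difference of $v$ at $\tau=1$, and let $\mathcal R_1(v)$ be its logistic risk. This risk is real analytic, and $\psi_0=\nabla\mathcal R_1(\hat v)$. At the teacher, $\nabla\mathcal R_1(v_*)=0$, and the Hessian is
$$\mathcal I(v_*)=\mathbb E\big[\operatorname{sigmoid}'(O_{v_*})\,\nabla_vO\,\nabla_vO^\top\big].$$

We claim that $\mathcal I(v_*)$ is invertible for almost every $v_*$. Its determinant is analytic, so one example suffices. Take $v_*^\ell=2\alpha_\ell x_1$ for $\ell\le L$, with rationally independent $\alpha_\ell$, and $v_*^{L+1}=x_1\sum_\ell\zeta^\ell$. Then $\zeta^\ell=\tanh(\alpha_\ell x_1)$, and the derivative of $O$ in a direction $f\in\mathcal V$ is
$$f^{L+1}+\frac{x_1}2\sum_{\ell\le L}\big(1-(\zeta^\ell)^2\big)f^\ell.\tag{13}$$

Exponentials with distinct rates are linearly independent over polynomials. Hence the functions $e^{2\alpha_\ell x_1}$, and so also the $\zeta^\ell$, are algebraically independent over $\mathbb R(x)$. If (13) vanishes on an open set of inputs, it therefore vanishes as a polynomial in $(x,\zeta)$. The coefficient of $(\zeta^\ell)^2$ is $-x_1f^\ell/2$, which forces $f=0$. This proves the claim.

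Fix a teacher with $\mathcal I(v_*)$ invertible, and fix $\eta_0>0$. The analytic map
$$\hat v\mapsto v_1=\Pi_1(\eta_0\nabla\mathcal R_1(\hat v))$$
sends $v_*$ to $0$, with invertible derivative $-\eta_0\Theta\mathcal I(v_*)$. Its Jacobian is thus nonzero almost everywhere, so $v_1$ has a density. By the inverse function theorem, $v_1$ also lies in any given nonempty open cone with positive probability. This remains true if we require $\eta_0\psi_0$ to be as small as we wish.

**Step 3: regularity.** For $x\ne0$, evaluation at $(x,\zeta)$ maps $\mathcal V$ onto $\mathbb R^{L+1}$. By the parametric form of Sard's theorem, almost every $v$ satisfies the independence condition of Definition 2 at all points with $x\ne0$. The exceptional set is semialgebraic, by the Tarski–Seidenberg theorem. Being null, it lies in the zero set of a nonzero polynomial $\mathfrak p$.

By Step 2, $\mathfrak p(v_1)\ne0$ almost surely. Suppose $\mathfrak p(v_t)\ne0$. The functionals $\psi_0,\dots,\psi_t$ do not depend on $\eta_t$. Given them, $\mathfrak p(v_{t+1})$ is a polynomial in $\eta_t$ whose value at $0$ is $\mathfrak p(v_t)$. It therefore has finitely many roots. Fubini's theorem and induction prove part 1.

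**Step 4: an open cone on which every length contributes.** Take regular $v$ near the point $v_\circ$ of (6). On $X\times\mathbb S^L$ we have $v^{L+1}>0$, and $v^{\ell+1}\ne0$ whenever $\zeta^\ell=\pm1$. Thus only the cascades $c_r$ through layers $1,\dots,r$ can have $\Lambda_c\neq0$.

Choose $f$ with $f^1_1-f^1_2=x_1$ and all other layers zero. Then $D_\emptyset f=0$. For $r\ge1$, the function $D_{c_r}f$ is zero when $y=1$ and strictly positive when $y=2$.

At $v_\circ$, consider the point
$$x=x^\circ,\qquad\zeta^1=\dots=\zeta^{r-1}=0,\qquad\zeta^r=\tfrac12,\qquad\zeta^{r+1}=\dots=\zeta^L=1 .$$
It lies in $M_F$ for some $F$ over $c_r$, and the $r$ defining equations have independent differentials there. By the implicit function theorem, such a point persists for nearby $v$. The teacher gives both labels positive probability, so $\Lambda_{c_r}(y=2)>0$. It follows that
$$m_r=\int D_{c_r}f\,d\Lambda_{c_r}>0,\qquad\sigma_r^2=\int\omega_{c_r}(D_{c_r}f)^2\,d\Lambda_{c_r}>0 .$$
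These inequalities are preserved by positive scaling of $v$. They therefore hold for all regular $v$ in a nonempty open cone.

Let $r$ be the largest index with $\kappa_r>0$. On this cone, $\langle\chi_\kappa,f\rangle$ has mean $m_1+\dots+m_r$. If $r\ge1$, its variance is $\sigma_r^2/\kappa_r$, with $1/\infty=0$. The mean determines $r$, and the variance then determines $\kappa_r$. Distinct limits $\kappa$ thus give different means or different covariances for the functional $\psi$.

**Step 5: the logits distinguish the regimes.** Let $-\Theta_1$ be the derivative of $\Pi_2$ in its second argument at $(\eta_0\psi_0,0)$. By Steps 1–3, there is a set of $\hat z$ of positive probability on which $v_1$ is regular, $v_1$ lies in the cone of Step 4, and $\Theta_1$ is invertible.

Given $\hat z$, the functional $\psi_1$ has moments of all orders, since its Poisson jumps are bounded and have finite expected total size. The conditional mean and covariance of $v_2$ are therefore polynomials in $\eta_1$, of the form
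$$v_1-\eta_1\Theta_1\mathbb E\psi_1+O(\eta_1^2),\qquad\eta_1^2\,\Theta_1\operatorname{Cov}(\psi_1)\Theta_1^\top+O(\eta_1^3).$$
By Step 4, one of these polynomials differs between $\kappa$ and $\kappa'$. For each such $\hat z$, the conditional laws of $v_2$ thus differ for all but finitely many $\eta_1$.

By Fubini's theorem, for almost every $\eta_1$ they differ on a set of $\hat z$ of positive probability. The law of $\hat z$ does not depend on $\kappa$, so the joint laws of $(\hat z,z_2)$ differ. ■
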